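# Sup-Norm Andrews Plots: Nonlinear Isometries Double the Hölder Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Andrews plots represent data points by curves and preserve Euclidean distances in the L² norm. The largest gap between two curves is much easier to see than their L² distance, and Strawn asked whether well-behaved space curves can preserve distances in this sup norm. We determine how smooth such curves can be. For curves in ℝⁿ and d ≥ n+2, the Euclidean unit ball of ℝᵈ has an isometric plot by α-Hölder curves if and only if α < 2/(d−n). Linear plots exist exactly when α ≤ 1/(d−n). The exponent 2/(d−n) is also the threshold for uniform Hölder bounds on plots of finite datasets in the ball by smooth closed curves. If a relative error ε is allowed, the least mean quadratic variation for worst-case data in the ball is ε^{−(d−n−2)+o(1)}. For exact plots of N points that do not concentrate near any n-plane, such as samples from a bounded density, we obtain mean quadratic variation at most N^{2−4/(d−n)+o(1)}. This exponent is optimal over the class of non-concentrated datasets.

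**Keywords:** Andrews plot, isometric embedding, Hölder curve, grand tour, data visualization

## 1. Introduction

A scatterplot in two or three dimensions usually distorts the distances in a high-dimensional dataset. A plot of curves need not do so. The plots of Andrews [2] are linear isometries into L², and Strawn [14, 15] found the smoothest linear isometries to plane curves under natural non-degeneracy constraints.

A viewer, however, does not compute L² norms. What one reads from two curves is how far apart they get, and for Fourier plots this agrees with the distance in the data only up to a factor of order √d. For this reason Strawn [15] asks for an aesthetically appealing isometric embedding of finite data into (L^∞)³. Isometric embeddings exist by classical arguments, so the question concerns their quality. We measure quality by Hölder regularity and by the mean quadratic variation used in [14, 15].

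For a linear plot there is an obvious obstacle. Its time slices must form a tour that meets every direction in the data space, so the plot contains a space-filling curve. Nonlinear plots face a weaker obstacle. Turning a linear projection through an angle λ moves points by about λ. A nonlinear time slice can turn separately inside each of many slabs of width λ, and this moves points by only λ². We show that this saving can be repeated at every scale without expanding any distance, and that no plot achieves a better exponent.

**Contributions.**

1. We find the exact range of Hölder exponents for sup-norm isometric plots, including failure at the endpoint (Theorem 2).
2. We find the worst-case mean quadratic variation of ε-accurate plots, up to a factor ε^{−o(1)} (Theorem 3).
3. We find the optimal growth exponent of the mean quadratic variation for exact plots of non-concentrated finite datasets (Theorem 4).

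For space curves, five dimensions is the critical case. Data in the unit ball of ℝ⁴ can be drawn exactly with bounded mean quadratic variation. In ℝ⁵ the worst-case cost is unbounded but subpolynomial in the number of points, and from ℝ⁶ onward it is polynomial.

**Organization.** Section 2 gives definitions and earlier work, and Section 3 states the results. Section 4 constructs the plots. Section 5 treats the critical exponent, and Section 6 proves the lower bounds for the mean quadratic variation. Section 7 lists what remains open.

## 2. Background and preliminaries

### 2.1 Plots and their smoothness

Fix d > n ≥ 1 and put **m = d−n**. Let B be the closed unit ball of ℝᵈ; any dataset lies in B after scaling. We write |·| for Euclidean norms, ‖·‖ for the operator norm, and bᵢ for standard basis vectors. Positive constants c, C depend only on d unless we say otherwise.

A *plot* of X ⊂ B is a map Φ : X → C([0,1], ℝⁿ). Its *time slices* are the maps F_t(x) = Φ[x](t). The plot is *ε-accurate* if

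$$(1-\varepsilon)|x-y|\le \max_t|\Phi[x](t)-\Phi[y](t)|\le |x-y|\qquad (x,y\in X),$$

and *exact* if this holds with ε = 0. Thus a plot is exact when all its time slices are 1-Lipschitz and each distance is preserved by some slice.

A plot is *smooth* if its curves extend to 1-periodic C^∞ curves. We call it *linear* if F_t(x) = A(t)x with A continuous and ‖A(t)‖ ≤ 1. This includes all tours by orthogonal projections, and the norm bound is automatic for exact plots of B.

Put QV(γ) = ∫₀¹|γ′|², with QV(γ) = ∞ when γ is not in the Sobolev space H¹. For finite X, the *mean quadratic variation* is

$$\mathrm{MQV}(\Phi;X)=\frac1{|X|}\sum_{x\in X}\mathrm{QV}(\Phi[x]).$$

By the Cauchy–Schwarz inequality, it is at least the square of the mean length of the curves.

### 2.2 Earlier isometric plots

**L² isometries.** The optimality results of Strawn [14] and of Rimerman and Strawn [13] concern linear maps into L². Their spectral methods do not apply to the sup-norm constraint.

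**Distance coordinates.** Fréchet's embedding into ℓ^∞ (see [12]) uses the functions x ↦ |x−y|, y ∈ X, as coordinates. Any N points of B lie on a path p of length CN^{1−1/d}. Hence the curves t ↦ |x−p(t)|b₁ give an exact plot with

$$\mathrm{MQV}\le CN^{2-2/d}.\tag{1}$$

**Linear isometries into C[0,1].** These exist by the Banach–Mazur theorem. Donoghue [7] observed their connection with Peano curves, and Jonard-Pérez and Raja [11] related Euclidean subspaces of Lipschitz functions in C(K) to the dimension of K. In visualization the corresponding object is the grand tour [3].

**Linearization.** Godefroy and Kalton [10] showed that a Banach space containing an isometric copy of a separable Banach space also contains a linear isometric copy. Dutrieux and Lancien [8] studied the analogous question for balls. Theorem 2 shows that a linearization of isometries of Euclidean balls cannot in general retain Hölder regularity.

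### 2.3 The linear benchmark

We use the following elementary fact several times:

> (N) The unit vectors within distance ρ of a subspace of ℝᵈ of dimension at most n have spherical measure at most Cρᵐ.

The next proposition is a quantitative form of the observations in [7, 11].

**Proposition 1.** *For 0 < α ≤ 1, the ball B has an exact linear plot by α-Hölder curves if and only if α ≤ 1/m.*

*Proof.* For a curve θ : [0,1] → Sᵐ, consider

$$A(t)x=\big(x_1,\dots,x_{n-1},\ \theta(t)\cdot(x_n,\dots,x_d)\big).\tag{2}$$

This plot is exact when θ is onto, and the Peano–Hilbert construction supplies a (1/m)-Hölder surjection.

Conversely, for each unit vector e some t has |A(t)e| = 1, and then e = A(t)^⊤A(t)e. If A is α-Hölder, then e lies within O(M^{−α}) of the row space of one of A(1/M), …, A(M/M). By (N), M^{1−αm} is bounded below as M → ∞. ∎

When m = 1, formula (2) with θ(t) = (cos 2πt, sin 2πt) is already an exact smooth plot. The problem therefore begins at m = 2.

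## 3. Main results

**Theorem 2.** *Let m = d−n ≥ 2 and 0 < α ≤ 1. The following are equivalent.*

*(a) α < 2/m.*

*(b) B has an exact plot all of whose curves are α-Hölder.*

*(c) There is a constant H such that every finite X ⊂ B has an exact smooth plot whose curves have α-Hölder seminorm at most H.*

*A single exact plot of B by closed curves satisfies (b) for all α < 2/m. In every exact plot Φ of B, for almost every x the curve Φ[x] is not (2/m)-Hölder and has QV(Φ[x]) = ∞.*

A display has finite resolution, so it is natural to allow a small error. Define

$$E(\varepsilon)=\sup_{X\subset B\text{ finite}}\ \inf\{\mathrm{MQV}(\Phi;X):\Phi\text{ is an }\varepsilon\text{-accurate plot of }X\},$$

and define E_lin(ε) in the same way using linear plots.

**Theorem 3.** *For m ≥ 2 and all sufficiently small ε > 0,*

$$c\,\varepsilon^{2-m}\le E(\varepsilon)\le \varepsilon^{2-m}e^{C\sqrt{\log(1/\varepsilon)}},\qquad c\,\varepsilon^{1-m}\le E_{\rm lin}(\varepsilon)\le C\varepsilon^{1-m}.$$

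*The upper bound for E(ε) is achieved by one smooth plot of B, independent of the dataset.*

For an N-point set X ⊂ B, let κ(X) be the largest number of its points at distance less than N^{−1/m} from a single affine n-plane.

**Theorem 4.** *Let m ≥ 2 and δ > 0.*

*(a) Every X ⊂ B with N ≥ 2 points has an exact smooth plot with*

$$\mathrm{MQV}(\Phi;X)\le \kappa(X)^4\,N^{2-4/m}\,e^{C\sqrt{\log N}}.$$

*(b) For arbitrarily large N there are N-point sets X ⊂ B with κ(X) ≤ N^δ for which every exact plot has MQV ≥ N^{2−4/m−δ}.*

*(c) Let X consist of N independent samples from a fixed bounded density on B. With probability tending to one, κ(X) ≤ log N, and every exact linear plot has MQV ≥ N^{4−4/m−δ}.*

On random data, the plots in (a) therefore improve on every linear plot, in the sense of Section 2.1, by a factor of at least N^{2−o(1)}.

**Corollary 5.** *Let W(N) be the supremum, over X ⊂ B with at most N points, of the infimum of MQV over exact plots of X.*

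- *If m = 1, then W is bounded.*
- *If m = 2, then W(N) → ∞ and W(N) = N^{o(1)}.*
- *If m ≥ 3, then N^{2−4/m−o(1)} ≤ W(N) ≤ CN^{2−2/d}.*

**Example.** The Iris measurements lie in ℝ⁴. A ball containing them has an exact smooth linear plot by space curves. For plane curves every Hölder exponent below 1 is attainable, while linear plots stop at 1/2. For scalar Andrews plots the two thresholds are 2/3 and 1/3.

## 4. Construction of the plots

Changing derivatives on small cells at little cost in the sup norm is a familiar device, used for example in Alberti's Lusin theorem for gradients [1]. The difficulty here is that our maps are already isometric along n directions and must remain exactly 1-Lipschitz.

### 4.1 Tilting inside a slab

For an affine n-plane V and 0 < λ ≤ 1, the *slab* of width λ about V is

$$S(V,\lambda)=\{x\in B:\operatorname{dist}(x,V)<\lambda\}.$$

We regard V and λ as part of the slab. A map F : B → ℝⁿ is *flat* on this slab if it agrees there with the orthogonal projection to V followed by an isometry V → ℝⁿ. It is then flat on every parallel slab contained in S(V,λ).

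For a nonempty slab, choose orthonormal coordinates (y,q) ∈ ℝⁿ × ℝᵐ with V = {q = 0}, centered at the point of V nearest to 0. Then |(y,q)| ≤ 3 on B. Put η = 10⁻³. A *tilt* of the slab is a matrix T ∈ ℝ^{m×n} with ‖T‖ ≤ ηλ, and we write V_T = {q = Ty}.

Let ρ and ρ′ denote the distances to V and V_T. The projection of a point of B to either plane is within 3ηλ of the other plane, so

$$|\rho-\rho'|\le 3\eta\lambda\quad\text{on }B.\tag{3}$$

In particular S(V_T, λ/2) ⊂ S(V,λ).

**Lemma 6.** *Let F : B → ℝⁿ be 1-Lipschitz and flat on each of finitely many disjoint nonempty slabs of width λ. Choose a tilt T for each slab S(V,λ). Then there is a 1-Lipschitz map F̃ : B → ℝⁿ that is flat on each S(V_T, λ/2) and satisfies |F̃−F| ≤ λ² on B.*

*Proof.* We leave F unchanged outside the slabs. Consider one slab, and choose coordinates in the target so that F = y on it. An orthonormal coordinate along V_T is

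$$y'=(I+T^\top T)^{-1/2}(y+T^\top q).$$

On the slab, |y′−y| ≤ (3/2)η²λ² + ηλ² ≤ 2ηλ². Put a = λ²/3600 and

$$\chi=\min\{1,(8-10\rho/\lambda)_+\},\qquad \psi=\min\{1,(10\rho'/\lambda-5)_+,(9-10\rho/\lambda)_+\}.$$

Both functions are (10/λ)-Lipschitz. On the slab define

$$\widetilde F=(1-a\psi^2)\big(y+\chi\,(y'-y)\big).$$

Where ρ ≥ 0.9λ this equals F, so the modified map is Lipschitz on B. Where ρ′ < λ/2 it equals y′, by (3). Also |F̃−F| ≤ 3a + 2ηλ² ≤ λ².

Since B is convex, it remains to check that |∇(u·F̃)| ≤ 1 almost everywhere in the slab, for each unit vector u ∈ ℝⁿ. There are three regions.

*The region ρ > 0.8λ.* Here χ = 0, and by (3) ψ depends only on q. The two terms in

$$\nabla(u\cdot\widetilde F)=(1-a\psi^2)\nabla(u\cdot y)-2a\psi\,(u\cdot y)\nabla\psi$$

are orthogonal. The squared norm is therefore at most

$$(1-a\psi^2)^2+3600a^2\psi^2/\lambda^2=(1-a\psi^2)^2+a\psi^2\le1.$$

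*The region ρ < 0.7λ.* Here χ = 1 and ψ depends only on ρ′. The same computation applies with y′ in place of y.

*The region 0.7λ < ρ < 0.8λ.* Here ψ = 1, and ∇(u·F̃) = (1−a)(w₁+w₂), where

$$w_1=(1-\chi)\nabla(u\cdot y)+\chi\nabla(u\cdot y'),\qquad w_2=\big(u\cdot(y'-y)\big)\nabla\chi.$$

We have |w₁| ≤ 1, and the q-component of w₁ has norm at most ηλ. The vector w₂ has only a q-component, and |w₂| ≤ 20ηλ. Thus

$$|w_1+w_2|^2\le1+440\eta^2\lambda^2\le1+2a.$$

Finally, (1−a)²(1+2a) ≤ 1. ∎

### 4.2 Passing to thinner slabs

Put β = η/(2√n). We say that S(V,λ) *captures* an ordered pair (x,x′) of distinct points of B if

- dist(x,V) ≤ λ/4, and
- the component of e = (x′−x)/|x′−x| normal to V has norm at most βλ.

Both points then lie in the slab, and any F that is flat there satisfies

$$|F(x)-F(x')|\ge(1-\lambda^2)|x-x'|.\tag{4}$$

**Lemma 7.** *Let S = S(V,λ) be nonempty.*

*(a) If S captures (x,x′), there is a tilt T such that every map flat on S(V_T, λ/2) preserves the distance between x and x′.*

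*(b) For 0 < μ ≤ λ/6 there is a list of at most C(λ/μ)ᵐ pairs (T,𝒮) with the following properties. Each T is a tilt. Each 𝒮 is a finite family of disjoint nonempty slabs of width μ, parallel to V_T and contained in S(V_T, λ/2). Every pair captured by S is captured by a member of one of the families 𝒮.*

*Proof.* Write e = (u,v) in the coordinates (y,q). Since |v| ≤ βλ, some coordinate of u satisfies |uᵢ| ≥ 1/(2√n). Then w = v/uᵢ has norm at most ηλ. By (3), dist(x,V_T) ≤ λ/3 for every tilt T.

For (a), take T = wbᵢ^⊤. Then Tu = v, so x′−x is parallel to V_T, and both points lie in S(V_T, λ/2).

For (b), use the tilts T = w′bᵢ^⊤, where 1 ≤ i ≤ n and w′ runs through a βμ-net of the ball of radius ηλ in ℝᵐ. There are at most C(λ/μ)ᵐ of them. For each captured pair, one of these tilts has |Tu−v| ≤ βμ. The component of e normal to V_T then has norm at most βμ.

For each T, take a maximal (μ/4)-separated set of vectors ζ in the closed ball of radius λ/3 in the normal space of V_T. Each has at most C others within distance 2μ, so greedy coloring splits the set into at most C classes that are 2μ-separated. Each class gives a family 𝒮, consisting of the nonempty slabs S(V_T+ζ, μ). These are disjoint, and they lie in S(V_T, λ/2) because λ/3+μ ≤ λ/2. The point x is within μ/4 of one of the planes V_T+ζ. ∎

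The length of this list counts only the directions of the thinner slabs. Their positions cost just a constant factor, because disjoint slabs can be handled at the same time.

### 4.3 A tree of time slices

Let λ_j = 6^{−j²} for j ≥ 0. We build a tree whose nodes at level j are pairs ν = (F_ν, 𝒮_ν). Here F_ν : B → ℝⁿ is 1-Lipschitz, and 𝒮_ν is a finite family of disjoint nonempty slabs of width λ_j on which F_ν is flat.

By compactness, finitely many slabs of width 1 capture all pairs. Each gives a node at level 0, with F_ν a linear projection flat on that slab. We take the parent map of these nodes to be zero, and set λ₋₁ = 1.

Given a node at level j, apply Lemma 7(b) with μ = λ_{j+1} to each of its slabs. Repeating entries if necessary, make all lists at this level have the same length R_j ≤ C(λ_j/λ_{j+1})ᵐ. The i-th child is obtained from Lemma 6 by using the i-th tilt in every slab. Its family of slabs is the union of the i-th families.

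Write ν⁻ for the parent of ν. By induction:

1. Level j has M_j ≤ C^{j+1}λ_j^{−m} nodes.
2. A node at level j satisfies |F_ν−F_{ν⁻}| ≤ λ_{j−1}².
3. At every level, every pair is captured by a slab of some node.

We now traverse the tree, as is standard in constructions of Hölder curves (compare [4]). Divide [0,1] into M₀ equal intervals, one for each node at level 0. Divide the middle half of the interval of each node equally among its children. The intervals at level j then have length τ_j = 2^{−j}/M_j.

Fix a smooth function h : ℝ → [0,1], supported in (0,1) and equal to 1 on [1/4, 3/4]. Let h_ν be its rescaling to the interval of ν. Define

$$\Delta_j[x](t)=\sum_{\nu\text{ at level }j}h_\nu(t)\big(F_\nu(x)-F_{\nu^-}(x)\big),\qquad \Phi_k=\sum_{j=0}^k\Delta_j .$$

At any time, the nodes with h_ν(t) > 0 form an initial part of a branch, and h_ν(t) = 1 for all of them except possibly the last. Each time slice of Φ_k is therefore zero or a convex combination of some F_ν and F_{ν⁻}. In particular it is 1-Lipschitz. Every F_ν at level k occurs as a slice. By property 3 and (4), **Φ_k is a smooth λ_k²-accurate plot of B**.

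The functions h_ν at one level have disjoint supports, and λ_{j−1} ≤ 36ʲλ_j. Hence, uniformly in x and t,

$$|\Delta_j[x]|\le C^{j+1}\lambda_j^2,\qquad |\partial_t\Delta_j[x]|\le C^{j+1}\lambda_j^{2-m}.\tag{5}$$

For finite X, one more level makes the plot exact. Suppose every slab at level k contains at most κ points of X, where κ ≥ 1. Give each node at that level κ² children. In each slab, the i-th child uses Lemmas 6 and 7(a) to preserve the distance of the i-th captured pair of data points. If there is no such pair, it leaves the slab unchanged. Assigning intervals as before gives a term Δ_* such that **Φ_k + Δ_\* is an exact smooth plot of X**, with

$$|\Delta_*[x]|\le\lambda_k^2,\qquad|\partial_t\Delta_*[x]|\le\kappa^2C^{k+1}\lambda_k^{2-m}.\tag{6}$$

### 4.4 Proofs of the upper bounds

*Theorem 2: (a) implies (b) and (c).* By (5), the α-Hölder seminorm of Δ_j[x] is at most C^{j+1}λ_j^{2−αm}. This is summable whenever α < 2/m. The uniform limit of the Φ_k is therefore an exact plot of B by closed curves that are α-Hölder for all such α.

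For an N-point set, use Φ_k + Δ_* with κ = N. By (6), the seminorm of Δ_*[x] is at most N^{2α}C^{k+1}λ_k^{2−αm}, which is less than 1 for large k. This proves (c). ∎

*Theorem 3, upper bounds.* Take the least k with λ_k² ≤ ε. Then k ≤ C√log(1/ε) and λ_k ≥ 36^{−k}√ε. Since m ≥ 2, summing (5) bounds the speed of every curve of Φ_k by ε^{1−m/2}e^{C√log(1/ε)}. Squaring gives the bound for E.

For E_lin, use (2) with a constant-speed curve θ of length Cε^{(1−m)/2} that passes within √ε of every point of Sᵐ. ∎

*Theorem 4(a).* Take the least k with λ_k ≤ N^{−1/m}, and let κ = κ(X). By (5) and (6), every curve of Φ_k + Δ_* has speed at most κ²N^{1−2/m}e^{C√log N}. ∎

## 5. The critical exponent

A 1-Lipschitz map that preserves the length of a segment is controlled to second order near the middle of that segment. This estimate is standard for transport rays [5]; see [6] for vector-valued maps. It excludes exponents above 2/m by a dimension count. To exclude 2/m itself, we use a cancellation in symmetric differences.

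**Proposition 8.** *Let m ≥ 2, and let Φ be an exact plot of B with time slices F_t. Suppose Ω ⊂ B is measurable, g ∈ L²(ℝᵈ × [0,1]) is nonnegative, and*

$$|F_t(x)-F_s(x)|^{m/2}\le\int_s^t g(x,\tau)\,d\tau\qquad(x\in\Omega,\ s<t).\tag{7}$$

*Then Ω has measure zero.*

*Proof.* Suppose not, and choose r > 0 so that Ω ∩ (1−r)B has positive measure.

*Step 1: contacts.* A *contact* is a tuple (t,u,z,e) ∈ [0,1] × S^{n−1} × (1−r)B × S^{d−1} such that

$$F_t(z\pm re)=F_t(z)\pm ru.$$

The map (t,x) ↦ F_t(x) is continuous, so the contacts form a compact set. Every (z,e) occurs in a contact: some slice preserves the distance between z−re and z+re, and being 1-Lipschitz it sends z to the midpoint of their images.

At a contact, let z+w ∈ B and put v = F_t(z+w)−F_t(z). Expanding |v ∓ ru|² ≤ |w ∓ re|² gives

$$\big|u\cdot(F_t(z+w)-F_t(z))-e\cdot w\big|\le\frac{|w|^2}{2r}.\tag{8}$$

Thus e = ∇(u·F_t)(z) is determined by (t,u,z). It depends continuously on (t,u,z), since its graph is compact. For |w| ≤ r set

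$$D(w)=\tfrac12u\cdot\big(F_t(z+w)-F_t(z-w)\big)-e\cdot w.$$

By (8), |D(w)| ≤ |w|²/(2r). Call the contact *regular* if D(w) = o(|w|²) as w → 0. The regular contacts form a Borel set.

*Step 2: almost all contacts are regular.* Fix (t,u) and put f = u·F_t. Let Z be the compact set of points z occurring in a contact with this (t,u), and suppose it is nonempty. Define

$$f_+(x)=\min_{z\in Z}\Big[f(z)+e(z)\cdot(x-z)+\frac{|x-z|^2}{2r}\Big],$$

$$f_-(x)=\max_{z\in Z}\Big[f(z)+e(z)\cdot(x-z)-\frac{|x-z|^2}{2r}\Big].$$

By (8), f₋ ≤ f ≤ f₊ on B, with equality on Z. The functions |x|²/(2r) − f₊ and |x|²/(2r) + f₋ are convex. Alexandrov's theorem [9] says that a convex function has a second-order Taylor expansion almost everywhere.

Consider a density point of Z at which both f₊ and f₋ have such expansions. The two Taylor polynomials coincide, because the functions agree on a set of density one. So f also has a second-order expansion there. Its quadratic term cancels in D, and the contact is regular.

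By Fubini's theorem, for almost every z the pairs (t,u) giving an irregular contact at z form a null subset of [0,1] × S^{n−1}. (On S⁰ we use counting measure.)

*Step 3: recovering e from the curves near z.* Let g*(·,t) be the Hardy–Littlewood maximal function of g(·,t). The L² maximal inequality gives g* ∈ L²(ℝᵈ × [0,1]). We can therefore fix a density point z ∈ (1−r)B of Ω that satisfies the conclusion of Step 2 and has g*(z,·) ∈ L¹. From now on, constants may depend on z, r, Ω and g. Put

$$\sigma(t)=\int_0^t\big(1+g^*(z,\tau)\big)\,d\tau.$$

There is λ_* ∈ (0,r] such that, for 0 < λ ≤ λ_*, the symmetric set {w : |w| ≤ λ, z±w ∈ Ω} fills at least half of the ball of radius λ. Write ⟨·⟩_λ for the average over this set. Then Σ_λ = ⟨ww^⊤⟩_λ ≥ cλ²I. Define the n × d matrix

$$J_\lambda(t)=\Big\langle\tfrac12\big(F_t(z+w)-F_t(z-w)\big)w^\top\Big\rangle_\lambda\Sigma_\lambda^{-1}.$$

The Lipschitz bound on F_t gives ‖J_λ(t)‖ ≤ C. Since m/2 ≥ 1, Jensen's inequality and (7) give

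$$\|J_\lambda(t)-J_\lambda(s)\|\le C\lambda^{-1}|\sigma(t)-\sigma(s)|^{2/m}.\tag{9}$$

At a contact at z we have J_λ(t)^⊤u − e = Σ_λ^{−1}⟨D(w)w⟩_λ. Hence

$$|J_\lambda(t)^\top u-e|\le C\lambda^{-1}\max_{|w|\le\lambda}|D(w)|.\tag{10}$$

*Step 4: irregular contacts give a null set of directions.* For two contacts at z, (9) and (10) imply

$$|e-e'|\le C\big(|u-u'|+\lambda+\lambda^{-1}|\sigma(t)-\sigma(t')|^{2/m}\big)\qquad(0<\lambda\le\lambda_*).$$

Optimizing in λ, and using |e−e′| ≤ 2 when the optimal value exceeds λ_*, we get

$$|e-e'|\le C\big(|u-u'|+|\sigma(t)-\sigma(t')|^{1/m}\big).\tag{11}$$

The function σ is increasing and absolutely continuous, so the irregular contacts are still a null set in the coordinates (σ,u). Cover this set by countably many boxes Iᵢ × Uᵢ, with |Iᵢ| = ρᵢᵐ and diam Uᵢ ≤ Cρᵢ, such that Σρᵢ^{m+n−1} is arbitrarily small. To do so, work in charts of the sphere and decompose an open neighborhood of small measure into dyadic boxes of this shape.

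By (11), the directions e arising from the i-th box form a set of diameter at most Cρᵢ. Since m+n−1 = d−1, the directions of all irregular contacts at z have spherical measure zero.

*Step 5: regular contacts give a null set of directions.* Fix 0 < δ < 1. For j ≥ 1/λ_*, let K_j be the set of directions of those contacts at z for which |D(w)| ≤ δ|w|² whenever |w| ≤ 1/j. These compact sets increase with j, and their union contains the direction of every regular contact at z.

Take λ = 1/j. Divide [0,1] into at most C(δλ²)^{−m/2} intervals, on each of which σ increases by at most (δλ²)^{m/2}. Choose a time tᵢ in each interval. By (9) and (10), every e ∈ K_j is within Cδλ of the row space of some J_λ(tᵢ). By (N), the measure of K_j is at most

$$C(\delta\lambda^2)^{-m/2}(\delta\lambda)^m=C\delta^{m/2}.$$

Letting j → ∞ and then δ → 0 shows that the directions of regular contacts have measure zero.

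Steps 4 and 5 contradict the fact that every direction occurs in a contact at z. ∎

*Completion of the proof of Theorem 2.* Let Φ be an exact plot of B, and let H be a positive integer.

The set Ω of points whose curves have (2/m)-Hölder seminorm at most H is closed. It satisfies (7) with g = H^{m/2}1_Ω.

The set Ω of points with QV(Φ[x]) ≤ H is also closed. These curves have diameter at most √H, so (7) holds with g = H^{(m−2)/4}|∂_tF_t(x)| on Ω and g = 0 elsewhere.

By Proposition 8 all these sets are null. This proves the last assertion of the theorem, and shows that (b) implies (a).

Finally, assume (c). Choose increasing finite sets that contain 0 and have dense union in B. Translate their plots so that Φ[0](0) = 0. The Arzelà–Ascoli theorem and a diagonal argument give an exact plot of the union, with the same Hölder bound. It extends to B by continuity, which proves (b). ∎

## 6. Lower bounds for the mean quadratic variation

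### 6.1 Finite differences

The following lemma is a finite version of (8) and (10).

**Lemma 9.** *Let 0 < λ < 1, and let Φ be a λ²-accurate plot of X ⊂ B. Suppose z, z+λb₁, …, z+λb_d belong to X, and let Λ_z be the sum of the lengths of their curves. Then there are at most 1 + Cλ⁻²Λ_z subspaces of dimension n such that every v with |v| ≥ 1/4 and z±v ∈ X lies within C₁λ of one of them. Here C₁ = 4√d + 1.*

*Proof.* Given v, note that |v| ≤ 1, and put e = v/|v|. Choose t and a unit vector u such that f = u·F_t satisfies

$$f(z+v)-f(z-v)\ge2|v|(1-\lambda^2).$$

Since f is 1-Lipschitz, both f(z+v)−f(z) and f(z)−f(z−v) are at least |v|−2λ². For w = λbᵢ we have

$$f(z+v)-|v-w|\le f(z+w)\le f(z-v)+|v+w|$$

and |v±w| ≤ |v| ± e·w + 2λ². Therefore |f(z+w)−f(z)−e·w| ≤ 4λ².

Let J(t) be the matrix with columns (F_t(z+λbᵢ)−F_t(z))/λ. We have shown that

$$|J(t)^\top u-e|\le4\sqrt d\,\lambda.$$

The range of J is covered by 1 + length(J)/λ balls of radius λ, and length(J) ≤ CΛ_z/λ. Take n-dimensional subspaces containing the row spaces of their centers. ∎

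*Theorem 3, lower bounds.* Put λ = √ε and X = λℤᵈ ∩ B. Fix z ∈ X with |z| ≤ 1/2. At least cλ^{−d} lattice vectors v satisfy 1/4 ≤ |v| ≤ 1/2. At most Cλ^{−n} of them lie within C₁λ of a given n-dimensional subspace. So Lemma 9 requires at least cλ^{−m} subspaces, and for small λ we obtain Λ_z ≥ cλ^{2−m}.

These points z form a fixed fraction of X, and each curve enters at most d+1 of the sums Λ_z. The mean length is thus at least cλ^{2−m}, and MQV ≥ cε^{2−m}.

For a linear plot, J = A, so the same count gives length(A) ≥ cλ^{1−m}. The second-moment matrix of X is at least cI. Hence MQV ≥ c·length(A)² ≥ cε^{1−m}. ∎

### 6.2 Datasets with many directions

A grid repeats nearly coplanar directions too often to give the exponent in Theorem 4(b). We use a random projection of a grid of much higher dimension. It has as many midpoints as a grid, and its directions are well spread.

**Lemma 10.** *Let r > n and 0 < ρ ≤ 1. The set of tuples (v₁,…,v_r) ∈ (2B)ʳ that lie within ρ of a common n-dimensional subspace has Lebesgue measure at most C_rρ^{m(r−n)}.*

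*Proof.* The Grassmannian has dimension mn, so it has a ρ-net with at most Cρ^{−mn} members. The tuples within Cρ of one member have measure at most (Cρᵐ)ʳ. ∎

*Proof of Theorem 4(b).* Fix a large integer r > n. Constants in this proof may depend on r. Put

$$D=r^2,\qquad s=\frac{r(D+d)+1}{r-n},\qquad\lambda=L^{-s/m},$$

where L is a large integer. Note that s ≥ D, and s/D → 1 as r → ∞.

Choose ξ₁,…,ξ_D independently and uniformly from the ball of radius 1/(8D) in ℝᵈ. Define p(k) = L⁻¹Σkᵢξᵢ for k ∈ ℤ^D, and let Q_L = {−L,…,L}^D. Almost surely p is injective.

We claim that, with positive probability,

> (∗) no affine n-plane has more than (4L+1)^{r−1} points of p(Q_{2L}) within distance C₁λ.

An affine subspace of ℝ^D of dimension at most r−1 projects injectively to some r−1 coordinates. It thus contains at most (4L+1)^{r−1} points of Q_{2L}. If (∗) fails, taking differences gives linearly independent k¹,…,kʳ ∈ Q_{4L} whose images lie within 2C₁λ of an n-dimensional subspace.

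For a fixed such tuple, some r × r minor of its coordinate matrix is a nonzero integer. Condition on the ξᵢ outside that minor. The joint density of p(k¹),…,p(kʳ) is then at most CL^{dr}. There are at most CL^{Dr} tuples, so by Lemma 10 the failure probability is at most

$$CL^{r(D+d)}\lambda^{m(r-n)}=C/L.$$

This proves the claim. Fix an injective p satisfying (∗), put v₀ = b₁/2, and let

$$X=p(Q_{2L})+\{0,\ \pm v_0,\ \lambda b_1,\dots,\lambda b_d\}.$$

Then X ⊂ B, and N = |X| lies between cL^D and CL^D.

Consider any exact plot of X. If z ∈ p(Q_L) and v ∈ v₀ + p(Q_L), then z±v ∈ X and |v| ≥ 3/8. By (∗), Lemma 9 needs at least cL^{D−r} subspaces to cover these vectors v. Hence Λ_z ≥ cλ²L^{D−r}. These points z form a fixed fraction of X, so

$$\mathrm{MQV}\ge c\lambda^4L^{2D-2r}\ge cN^{\,2-2r/D-4s/(mD)}.$$

A slab of width N^{−1/m} is covered by CL^{s−D} parallel slabs of width λ. Thus (∗) also gives κ(X) ≤ CN^{(s−D+r)/D}. Taking r large in terms of δ, and then L large, proves (b). ∎

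*Proof of Theorem 4(c).* Constants may now depend on the density and on δ. Every slab of width N^{−1/m} lies in one of N^C fixed slabs of twice that width. Each of these has probability at most C/N, so it contains at least k samples with probability at most Cᵏ/k!. Taking k = ⌈log N⌉ and a union bound proves the assertion about κ.

Put ρ = N^{−(2+δ/2)/m}, and choose r with (2+δ/2)(r−n) > 2r. For a fixed forest with r edges on the sample indices, the r differences along its edges have bounded joint density. There are at most N^{2r} such forests. By Lemma 10, with probability tending to one, none of them has all its differences within ρ of one n-dimensional subspace.

A graph containing no forest with r edges has fewer than 2r non-isolated vertices. So each n-dimensional subspace is within ρ of the differences of at most 2r² unordered pairs.

In an exact linear plot, each difference v satisfies |A(t)v| = |v| for some t, and hence v = A(t)^⊤A(t)v. Cover the range of A by 1 + 2·length(A)/ρ balls of radius ρ/2. Every difference lies within ρ of the row space of one of the centers. There must therefore be at least cN² balls, and length(A) ≥ cρN².

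With probability tending to one, the second-moment matrix of the sample is at least cI. Then MQV ≥ cρ²N⁴ ≥ N^{4−4/m−δ} for large N. ∎

### 6.3 Proof of Corollary 5

The case m = 1 follows from (2). For m ≥ 3, use (1) and the sets in Theorem 4(b), whose sizes are comparable to L^D for every large integer L.

Let m = 2 and α < 1. Take the exact plot of B from Section 4.4, whose curves have α-Hölder seminorm at most some H_α. Given N data points, choose at most N² times whose slices preserve all their distances. Join these slices linearly in time order. The resulting path of 1-Lipschitz maps has sup-norm length at most H_αN^{2(1−α)}. Traversing it at constant speed gives W(N) ≤ H_α²N^{4(1−α)}. As α < 1 is arbitrary, W(N) ≤ N^{o(1)}.

The function W is nondecreasing. Suppose it were bounded. Then the grids X_j = 2^{−j}ℤᵈ ∩ B would have exact plots Ψ_j with MQV at most a constant H, and we may assume Ψ_j[0](0) = 0.

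Fix 0 < ρ < 1. For large j, every ball of radius ρ centered in B contains a fraction at least cρᵈ of X_j. It therefore contains a point whose curve has QV ≤ CHρ^{−d}. Consequently

$$|\Psi_j[x](t)-\Psi_j[x](s)|\le2\rho+\big(CH\rho^{-d}|t-s|\big)^{1/2}\qquad(x\in X_j).$$

By the Arzelà–Ascoli theorem, a subsequence converges uniformly in t at every dyadic x. The limit extends to an exact plot Ψ of B. Since all the plots are 1-Lipschitz in x, the maximum of |Ψ_j[x](t)−Ψ[x](t)| over X_j × [0,1] tends to zero along this subsequence.

For each partition (tᵢ) of [0,1], the sum

$$\sum_i\frac{|\gamma(t_{i+1})-\gamma(t_i)|^2}{t_{i+1}-t_i}$$

is at most QV(γ). Passing to the limit in j, its mean over B for γ = Ψ[x] is at most H. Along dyadic partitions these sums increase to QV(γ). Hence QV(Ψ[x]) is finite almost everywhere, contrary to Theorem 2. ∎

## 7. Conclusion and future directions

Distances in a Euclidean ball can be shown exactly as largest gaps between closed curves. When d−n ≥ 2, giving up linearity raises the Hölder threshold from 1/(d−n) to 2/(d−n). Three quantitative questions remain.

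**Concentrated data.** For m ≥ 3 we have not determined the exponent of W(N). The factor κ(X)⁴ in Theorem 4(a) arises because the pairs in one slab are corrected one at a time. Removing it would give W(N) = N^{2−4/m+o(1)}.

**Random data.** The lower bound in Theorem 4(b) uses datasets with many midpoints. We do not know whether independent samples need the same exponent.

**Lower-order factors.** Our construction loses a constant at each level of the tree, which leads to the factor e^{C√log N}. At the critical dimension d = n+2, the true growth of W(N) may be a power of log N.

## References

[1] G. Alberti. A Lusin type theorem for gradients. *Journal of Functional Analysis*, 100:110–118, 1991.

[2] D. F. Andrews. Plots of high-dimensional data. *Biometrics*, 28:125–136, 1972.

[3] D. Asimov. The grand tour: a tool for viewing multidimensional data. *SIAM Journal on Scientific and Statistical Computing*, 6:128–143, 1985.

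[4] M. Badger, L. Naples, and V. Vellis. Hölder curves and parameterizations in the Analyst's Traveling Salesman theorem. arXiv:1806.01197, 2018.

[5] L. Caffarelli, M. Feldman, and R. McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *Journal of the American Mathematical Society*, 15:1–26, 2002.

[6] K. J. Ciosmak. Leaves decompositions in Euclidean spaces. *Journal de Mathématiques Pures et Appliquées*, 154, 2021.

[7] W. F. Donoghue. Continuous function spaces isometric to a Hilbert space. *Proceedings of the American Mathematical Society*, 8:1–2, 1957.

[8] Y. Dutrieux and G. Lancien. Isometric embeddings of compact spaces into Banach spaces. arXiv:0801.2486, 2008.

[9] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[10] G. Godefroy and N. J. Kalton. Lipschitz-free Banach spaces. *Studia Mathematica*, 159:121–141, 2003.

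[11] N. Jonard-Pérez and M. Raja. Lipschitz subspaces of C(K). *Topology and its Applications*, 204, 2016.

[12] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15:215–245, 1995.

[13] M. Rimerman and N. Strawn. Numerical approximation of Andrews plots with optimal spatial-spectral smoothing. arXiv:2304.13239, 2023.

[14] N. Strawn. Filament plots for data visualization. arXiv:2107.10869, 2021.

[15] N. Strawn. 3D filament plots from optimally smooth 2D Andrew's plots. Lecture slides, July 27, 2021.
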